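# Computing the control limit of a two-state partially observed replacement model is #P-hard

Claude

*Autonomous unpublished manuscript*

We consider the replacement model with two states, two observations and two actions, with failure probability $\theta$ and probability $q$ of a correct observation. We prove that computing $n$ digits of the control limit given by the average cost optimality equation is #P-hard. This holds when $(\theta,q)$ is confined to any nonempty open subset of the region $\theta<2-1/q$ and the replacement cost ranges over a suitable compact interval. Evaluating the decision rule of the NVI adaptive policy is #P-hard on the same sets. For $\theta\ge 2-1/q$, the control limit is piecewise rational on compact sets of parameters for which replacement is worthwhile.

## 1. Introduction

We determine how hard it is to compute, to high precision, the control limit of the smallest partially observed (PO) replacement model. A machine is good or bad, each item it produces gives a noisy binary report on its state, and the only decision is whether to replace it. The data are the failure probability $\theta$, the probability $q$ of a correct report, and the replacement cost $R$. The optimality equation prescribes replacement when the probability of the bad state exceeds a control limit $\rho^*$.

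The curve $\theta=2-1/q$ separates two regimes. On and above it, $\rho^*$ is given by finitely many rational formulas on each compact set of parameters for which replacement is worthwhile. In every nonempty open set of pairs $(\theta,q)$ below it, with $R$ in a suitable compact interval, computing $n$ digits of $\rho^*$ is #P-hard, and a #P oracle suffices. For a dense set of polynomial time computable real pairs below the curve, the problem stays hard when the pair is fixed and only $R$ varies.

The model goes back to Girshick and Rubin [6]; see also [13], [17], and [4] for the average cost theory. Its single-cycle version is Shiryaev's quickest detection problem [16] with symmetric Bernoulli observations, whose threshold we also prove hard to compute. Sernik and Marcus found explicit formulas or simplified algorithms for two special cases of observation quality [14]. In [15] they studied, for $1/2<q<1$, the non-stationary value iteration (NVI) adaptive policy, whose decision at time $t$ comes from $t$ steps of value iteration. Our result implies that, unless #P is easy, no efficiently evaluable formula covers all costs on an open set below the curve, and the NVI rule cannot be evaluated in polynomial time.

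The classical hardness results for PO decision processes encode a computation in a growing state space [10], [11], [12], or in a free choice among matrices of large fixed dimension [2]. The #P-hardness of accurate stochastic programming [8] uses a growing list of coefficients. We know of no published hardness result for the present model, in which the dimensions and the form of the optimal policy are all fixed.

Our proof uses the fact that different observation sequences can update the belief in exactly the same way. We choose $(\theta,q)$ so that the sequences which first bring a certain belief back to itself correspond to the independent sets of a graph. Their number can then be read from a kink of $\rho^*$ as a function of $R$. Several tools are borrowed. Counts are extracted from derivatives of a value function in [8]. The irreducibility argument modulo 2 is known for polynomials with coefficients $\pm1$ (cf. [1]), and the separation bound is Garsia's norm argument [5]. Hard real parameters are obtained by successive approximation in [3].

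Section 2 describes the model and characterizes $\rho^*$. Section 3 encodes independent sets in polynomials with coefficients 0 and 1. Section 4 carries the encoding over to the model and proves the main result. Conclusions are in Section 5.

## 2. The Replacement Model and its Control Limit

We use the model of [15], taking as unit the cost of producing in the bad state. Production in the good state is free. When the machine produces, its state (0 for good, 1 for bad) is reported correctly with probability $q$, and a good machine then fails with probability $\theta$. Replacement takes one period, costs $R$, and resets the probability $\rho$ of the bad state to $\theta$. The parameter set is
$$\Pi=\{(\theta,q,R):\ 0<\theta<1,\ \ 1/2<q<1,\ \ 1<R<1/\theta\}.$$
For $R\ge1/\theta$ a new machine cannot repay its price.

Let $D(y,\rho)$ be the probability of report $y$ under production, and let $T(y,\rho)$ be the updated belief. The average cost optimality equation is
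$$V+h(\rho)=\min\Big\{\rho+\sum_{y}D(y,\rho)h(T(y,\rho)),\ \ R+h(\theta)\Big\}.\tag{1}$$
The *control limit* $\rho^*$ is the belief at which the two terms are equal; Lemma 2.2 shows that it is well defined. Value iteration starts from $h_0(\rho)=\rho$, and $h_{t+1}$ is the right side of (1) with $h_t$ in place of $h$. A minimizing action is denoted $\nu_{t+1}(\rho)$. The NVI policy applies $\nu_t$ at time $t$, using the current estimates of the belief and the parameter.

We work with the scaled odds $s=(1-\theta)\rho/(\theta(1-\rho))$. By Bayes' rule, report $y$ takes $s$ to
$$f_y(s)=a_ys+1,\qquad a_0=\frac{1-q}{q(1-\theta)},\qquad a_1=\frac{q}{(1-q)(1-\theta)}.$$
Note that $a_0<1$ if and only if $\theta<2-1/q$. With $\pi(0)=(1-\theta)q$ and $\pi(1)=(1-\theta)(1-q)$, we also have
$$D(y,\rho)\,(1-T(y,\rho))=(1-\rho)\,\pi(y).\tag{2}$$

For a word $w=y_1\dots y_k$, put $f_w=f_{y_k}\circ\dots\circ f_{y_1}$. Let $a(w)$ be the slope of $f_w$, and let $\pi(w)=\pi(y_1)\cdots\pi(y_k)$. Then
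$$\sum_{|w|=k}\pi(w)=(1-\theta)^k.\tag{3}$$
A *tree* is a nonempty set of words that contains all prefixes of its members. For $s\ge0$ and $\lambda>0$, define
$$G_{\mathcal T}(s,\lambda)=\sum_{w\in\mathcal T}\pi(w)\,(\lambda-f_w(s)),\qquad G=\sup_{\mathcal T}G_{\mathcal T},\qquad G^+=\max\{G,0\}.$$
Splitting a tree at its root and using (3), we get
$$G(s,\lambda)=\lambda-s+\sum_y\pi(y)G^+(f_y(s),\lambda),\qquad \lambda-s\le G(s,\lambda)\le\lambda/\theta-s.\tag{4}$$

Thus $G^+(\cdot,\lambda)$ is the bounded fixed point of a contraction, and it is continuous and nonincreasing. Hence $G$ is continuous and decreases in $s$ at rate at least 1. It increases in $\lambda$ at a rate between 1 and $1/\theta$. The equation $G(A,\lambda)=0$ therefore defines mutually inverse increasing bijections $A(\lambda)$ and $\Lambda(A)$ of $(0,\infty)$, with $\theta A\le\Lambda(A)\le A$.

Let $\mathcal T(s,A)$ be the tree of words all of whose nonempty prefixes $v$ satisfy $f_v(s)\le A$. Define $\mathcal T^\circ(s,A)$ in the same way with strict inequality. Iterating (4) shows that both trees attain $G(s,\Lambda(A))$. Put
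$$m_0(\mathcal T)=\sum_{w\in\mathcal T}\pi(w),\qquad m_1(\mathcal T)=\sum_{w\in\mathcal T}\pi(w)a(w),\qquad \mu(\mathcal T)=\frac{m_1(\mathcal T)}{m_0(\mathcal T)},$$
$$\Phi(\lambda)=G^+(1,\lambda),\qquad \Psi(\lambda)=\frac{\theta\,(\lambda+(1-\theta)\Phi(\lambda))}{1-\theta+\theta\lambda},\qquad \mathcal R(A)=\Psi(\Lambda(A)).$$
The function $\Phi$ is convex and vanishes on $(0,1]$. For $A\ge1$, the number $m_0(\mathcal T(1,A))$ is a subgradient of $\Phi$ at $\Lambda(A)$.

**LEMMA 2.1**

*(i) Let $A\ne A'$. Let $\mathcal T$ be $\mathcal T(A,A)$ or $\mathcal T^\circ(A,A)$, and let $\mathcal T'=\mathcal T(A',A')$. Then $(\Lambda(A')-\Lambda(A))/(A'-A)$ lies between $\mu(\mathcal T)$ and $\mu(\mathcal T')$, both of which belong to $[\theta,1]$.*

*(ii) $\Psi$ is an increasing bijection from $(0,\infty)$ onto $(0,1/\theta)$. Almost everywhere,*
$$\Psi'(\lambda)=\theta(1-\theta)\,\frac{1+(1-\theta+\theta\lambda)\Phi'(\lambda)-\theta\Phi(\lambda)}{(1-\theta+\theta\lambda)^2}\ \ge\ \frac{\theta(1-\theta)}{(1-\theta+\theta\lambda)^2}.\tag{5}$$

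*(iii) $\Lambda$ and $\Psi$ are locally Lipschitz, jointly in their argument and in $(\theta,q)$.*

**PROOF.** (i) The affine function $G_{\mathcal T}$ has partial derivatives $-m_1(\mathcal T)$ and $m_0(\mathcal T)$. It vanishes at $(A,\Lambda(A))$ and is nonpositive at $(A',\Lambda(A'))$. Hence $\Lambda(A')-\Lambda(A)\le\mu(\mathcal T)(A'-A)$. Exchanging the two points gives $\Lambda(A')-\Lambda(A)\ge\mu(\mathcal T')(A'-A)$. For $w\in\mathcal T$ we have $a(w)A\le f_w(A)\le A$, so $a(w)\le1$. Therefore $1\le m_1\le m_0\le1/\theta$, and likewise for $\mathcal T'$.

(ii) The formula follows by differentiation, and the bound from $\lambda\Phi'\ge\Phi$. Since $\Phi(\lambda)/\lambda\to1/\theta$ as $\lambda\to\infty$, the range is as stated.

(iii) On the optimal tree $\mathcal T(s,A(\lambda))$ we have $f_w(s)\le\max\{s,\lambda/\theta\}$. Moving $(\theta,q)$ by a small amount $\epsilon$ multiplies $\pi(w)$ and $f_w(s)$ by factors $e^{O(\epsilon|w|)}$. By (3), this changes $G_{\mathcal T}$ by $O(\epsilon)$. Applying this at both parameter values shows that $G$ changes by $O(\epsilon)$, and the claim follows. ■

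**LEMMA 2.2** *Let $(\theta,q,R)\in\Pi$ and $\lambda=\Psi^{-1}(R)$. The only bounded solution of (1) with $h(1)=0$ is*
$$V=\frac{\theta\lambda}{1-\theta+\theta\lambda},\qquad h(\rho)=-\kappa(1-\rho)G^+(s,\lambda),\qquad \kappa=\frac{\theta(1-V)}{1-\theta}.$$
*For $\rho<1$, the first term in (1) minus the second equals $-\kappa(1-\rho)G(s,\lambda)$. Consequently $\rho^*$ has scaled odds $A$ if and only if $R=\mathcal R(A)$.*

**PROOF.** The equation $R=\Psi(\lambda)$ says that $R+h(\theta)=V$. Also, $\rho-V=\kappa(1-\rho)(s-\lambda)$. By (2) and (4), the first term in (1) equals $V-\kappa(1-\rho)G(s,\lambda)$. This proves (1) for $\rho<1$, and at $\rho=1$ it holds because $V<1$.

In any bounded solution, $V$ is the optimal average cost. After a shift making $R+h(\theta)=V$, the function $h$ satisfies $h(\rho)=\min\{0,\rho-V+Eh(\rho_1)\}$, where $\rho_t$ is the belief under continued production. Since $E\sum_t(1-\rho_t)\le1/\theta$ and $V<1$, the first time at which $h(\rho_t)=0$ has finite mean. Iteration then shows that $h(\rho)$ is the minimum of $E\sum_{t<\tau}(\rho_t-V)$ over stopping times of finite mean. This gives uniqueness. ■

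**REMARK 2.1** In Shiryaev's problem, the observations change from Bernoulli$(1-q)$ to Bernoulli$(q)$ at a time $\Theta$. This time is 0 with probability $p$, and is otherwise geometric with parameter $\theta$. One minimizes $P(\tau<\Theta)+cE(\tau-\Theta)^+$ over stopping times. If $\varphi$ denotes the posterior odds that the change has occurred, then $s=1+\varphi/\theta$ evolves by the same maps $f_y$. The rule that continues on the tree $\mathcal T$ has risk
$$(1-p)\big(1-c\,\theta\,G_{\mathcal T}(s,1+1/c)\big).$$
Hence the threshold that is optimal for every $p$ is $\varphi^*=\theta\,(A(1+1/c)-1)$.

## 3. A Counting Problem for Polynomials

We reduce from the following theorem of Greenhill [7]: *counting the independent sets of a graph of maximum degree 3 is #P-complete.* The number of independent sets of $\Gamma$ is written $Z_\Gamma$.

Fix $\bar x<1$. In this section $b\ge2$, and $x_1<x_2$ are consecutive multiples of $2^{-b}$ in $[3/4,\bar x]$. All constructions take time polynomial in $b$.

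**LEMMA 3.1** *One can construct a power of two $B=O(b)$ and a polynomial $S(X)=\sum_{r<B}\sigma_rX^r$, with $\sigma_r=\pm1$ and $\sigma_0=1$, such that $S(x_1)>0>S(x_2)$.*

**PROOF.** Put $z_k(x)=x^{-k}\sum_{r\le k}\sigma_rx^r$, so that $z_0=1$ and $z_{k+1}=z_k/x+\sigma_{k+1}$. At first choose $\sigma_{k+1}=-1$ if $z_k(x_2)\ge x_2$, and $\sigma_{k+1}=1$ otherwise. This keeps $z_k(x_2)$ in $[0,2]$.

The difference $z_k(x_1)-z_k(x_2)$ is at least $2^{-b}$ for $k=1$. Since $z_k(x_2)\ge0$, it grows by a factor of at least $1/\bar x$ at each step. After $O(b)$ steps, therefore, $z_k(x_1)>1/(1-x_1)$.

Now append at least four coefficients $-1$, until the number of coefficients is a power of two. The value at $x_1$ stays positive. The value at $x_2$ becomes negative, because $x_2+x_2^2+x_2^3+x_2^4>2$. ■

**LEMMA 3.2** *Let $d=90\lceil\log_2b\rceil$, and let $\Gamma$ have maximum degree 3 and at most $b$ vertices. One can assign to its vertices distinct vectors $e_v\in\{0,1,2\}^d$, all with the same coordinate sum, so that the cubes $e_v+\{0,1\}^d$ of two distinct vertices meet if and only if the vertices are adjacent.*

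**PROOF.** Colour $\Gamma$ greedily with 10 colours so that vertices at distance 1 or 2 receive different colours. Each of the 45 pairs of colours induces a subgraph whose components are single vertices or single edges. Label the components of each such subgraph by distinct strings of $\lceil\log_2b\rceil$ bits.

For each pair of colours and each bit position, use two coordinates. They are $(0,2)$ or $(2,0)$, according to the bit, if $v$ has one of the two colours. They are $(1,1)$ otherwise.

Two cubes are disjoint exactly when some coordinate differs by 2. This happens exactly when the two vertices lie in different components of one of the subgraphs, that is, when they are distinct and not adjacent. Adjacent vertices have different vectors, because some pair contains the colour of one and not that of the other. ■

**LEMMA 3.3** *From $x_1$ and $x_2$ one can construct an integer $M\ge b$ and an irreducible polynomial $Q$ of degree less than $2M$, with coefficients in $\{0,\pm1\}$ and $Q(x_1)>0>Q(x_2)$, such that the following holds.*

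*Let $x$ be a root of $Q$. For every graph $\Gamma$ as in Lemma 3.2, one can construct a polynomial $P_\Gamma$ for which the conditions*
$$P(x)=P_\Gamma(x),\qquad \deg P<2M,\qquad\text{all coefficients of }P\text{ are }0\text{ or }1\tag{6}$$
*have exactly $Z_\Gamma$ solutions $P$. One solution is $P_\Gamma$, and in every solution the coefficient of $X^{2M-1}$ is 0.*

**PROOF.** Let $M\ge2B4^d$ be the least power of two with $\bar x^M/(1-\bar x)<2^{-bB}$. It is polynomial in $b$. Define
$$F(X)=S(X)\prod_{r<d}\big(1+X^{B4^r}\big),\qquad Q=F+X^M(F-2).$$
Since $F(0)=1$ and $\deg F<B4^d$, both polynomials have coefficients in $\{0,\pm1\}$. At $x_1$ and $x_2$ we have $|F|\ge|S|\ge2^{-bB}$, so $Q$ has the sign of $S$ at these points.

Modulo 2, we have $S\equiv(1+X)^{B-1}$ and $1+X^{2^k}\equiv(1+X)^{2^k}$. Hence $Q\equiv(1+X)^{\deg Q}$. Also $Q(1)=2F(1)-2\equiv2\pmod 4$. Eisenstein's criterion, applied to $Q(X+1)$, shows that $Q$ is irreducible.

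Identify vectors in $\{0,1,2,3\}^d$ with the integers below $4^d$ by their digits in base 4. Put
$$E=\sum_vX^{Be_v},\qquad P_1=\sum_{k<4^d}\ \sum_{r:\,\sigma_r=-1}X^{Bk+r},\qquad P_\Gamma=P_1+X^M(P_1+E).$$

Let $P$ solve (6). Then $P=P_\Gamma+QH$, where $H$ has integer coefficients and $\deg(FH)<M$. Write $P=P'+X^MP''$ with $\deg P'<M$. We obtain
$$P'=P_1+FH,\qquad 2H=P'-P''+E.$$
By the second identity, a coefficient of $H$ is 0 where that of $E$ is 0, and is 0 or 1 elsewhere. Thus $H=\sum_{v\in I}X^{Be_v}$ for some set $I$ of vertices.

Now take any set $I$, and let $n_k$ be the number of $v\in I$ whose cube contains $k$. For $k<4^d$, the coefficient of $X^{Bk+r}$ in $P'$ is $n_k$ if $\sigma_r=1$, and $1-n_k$ if $\sigma_r=-1$. All higher coefficients vanish. So $P'$ has coefficients 0 and 1 if and only if $I$ is independent.

In that case $P''=P'+E-2H$ differs from $P'$ only at the exponents $Be_v$. The vector $e_v$ lies in no cube but its own, since the vectors are distinct and have equal coordinate sums. Hence the coefficient of $P''$ at $Be_v$ is 0 for $v\in I$ and 1 otherwise. Thus $P$ solves (6), and $\deg P<3M/2$. ■

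## 4. Complexity of the Control Limit and of the NVI Policy

To *compute* a real number means to return a rational within $2^{-n}$ of it, with $n$ given in unary and the rational data in binary (cf. [9]). Hardness refers to polynomial time Turing reductions. Let
$$\mathcal H=\{(\theta,q):\ 1/2<q<1,\ \ 0<\theta<2-1/q\},$$
and fix a nonempty open set $U\subset\mathcal H$. All constants, including those in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, may depend on $U$.

We first turn the solutions of (6) into observation words with a common fixed point. We then show that no other short word returns near this point, and recover $Z_\Gamma$ from three values of $\mathcal R$. Finally we treat value iteration.

The map $(\theta,q)\mapsto(a_0,a_1)$ is a diffeomorphism from $\mathcal H$ onto $\{0<a_0<1,\ a_0a_1>1\}$. So $U$ contains a point where $\log a_1/|\log a_0|=i/j$, with $i>j\ge1$ coprime. Introduce coordinates $(g,x)$ by
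$$a_0=g^{-j},\qquad a_1=g^i\xi,\qquad \xi=x^{1/j}.\tag{7}$$
The chosen point has $g>1$ and $x=1$. Hence $U$ contains a closed rectangle on which $g>1$ and $3/4\le x\le\bar x<1$. Let $K_0$ and $\chi<1$ be the maxima on this rectangle of $(i+j+1)g^{i+j}/(1-\xi)$ and of $\max\{1/g,\xi\}$, respectively.

Fix an integer $J\ge5$ and constants $A_1,A_2$ such that, throughout the rectangle,
$$2+\max\Big\{\frac{K_0}{1-\chi},\ \frac1{1-a_0},\ \frac{1+\theta}{\theta^2}\Big\}<A_1\le a_1^J,\qquad 2(J+K_0)a_1^J\le A_2.\tag{8}$$
The inequality $\Psi>1$ is equivalent to $\theta\Phi>1$, and $\Phi(\Lambda(A))\ge\theta A-1$. Therefore $\mathcal R(A_1-2)>1$.

A *square of order $b$* is a closed cell of the grid of mesh $2^{-b}$ in the coordinates $(g,x)$. By continuity, the rectangle contains a square $\Sigma_0$ of some order $b_0\ge2$ on which $a_1^J\bar x^{b_0}\le1/2$ and, for suitable rationals $R_1$ and $R_2$,
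$$\mathcal R(A_1-2)<R_1<\mathcal R(A_1-1),\qquad \mathcal R(A_2+1)<R_2<\mathcal R(A_2+2).\tag{9}$$
Then $\mathcal K=\Sigma_0\times[R_1,R_2]$ is a compact subset of $\Pi$.

Let $\Sigma\subset\Sigma_0$ be a square of order $b$. Apply Lemma 3.3 to its $x$-side, and let $x$ be the root of $Q$ selected by bisection. The coordinate $g$ remains free for now.

To a binary sequence $z_1z_2\dots$ we associate a *path* that starts at level 0, rises by $i$ at each 1, and falls by $j$ at each 0. Let $l_k$ be its level after $k$ steps, and let $o_k$ be the number of ones so far. Its *weight* at step $k$ is
$$\omega_k=a_{z_1}\cdots a_{z_k}=g^{l_k}\xi^{o_k}.$$
If $w$ is the reversal of $z_1\dots z_n$, then
$$f_w(s)=\omega_0+\dots+\omega_{n-1}+\omega_ns.\tag{10}$$

Consider a path confined to the strip $[-j,i]$. It must rise from a negative level and fall from a positive one, so it has a choice only at level 0. Each step adds $i$ modulo $i+j$, so the path returns to 0 exactly every $i+j$ steps. It therefore consists of the two *blocks*
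$$\beta_1=10\gamma,\qquad \beta_0=01\gamma,$$
where $\gamma$ is a fixed word. Each block multiplies the weight by $x$, and only $\beta_1$ visits level $i$.

Fix $\Gamma$ and put $N=2M-1$. For a solution $P=\sum_kp_kX^k$ of (6), define
$$z(P)=1^J\,\beta_{p_0}\beta_{p_1}\cdots\beta_{p_{N-1}}\,0.$$
Let $\mathcal W$ be the set of reversals of these $Z_\Gamma$ words, and let $\mathcal W^*$ be the set of finite concatenations of words of $\mathcal W$, including the empty one. All words of $\mathcal W$ have the same length $n_0$, the same value $\pi_0$ of $\pi$, and the same slope $\alpha=a_1^Jx^Na_0\le1/2$.

By (10), the corresponding map depends on $P$ only through the term $a_1^J(a_1-a_0)P(x)$. Hence *all words of $\mathcal W$ induce the same affine map*. Denote its fixed point by $A^*$.

**LEMMA 4.1** *For $(g,x)\in\Sigma$ we have $A_1\le A^*\le A_2$. Moreover, $f_v(A^*)<A^*$ for every nonempty proper prefix $v$ of a word of $\mathcal W$.*

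**PROOF.** From step $J$ on, the path of $z(P)$ lies in a strip of width $i+j$, and it ends on the lowest level of that strip. Any $i+j+1$ consecutive steps in the strip include a 1. Hence, for $J\le k<n_0$,
$$\omega_k+\dots+\omega_{n_0-1}\le K_0\,\omega_k,\qquad \omega_{n_0}\le\chi\,\omega_k.$$
Since $A^*=(\omega_0+\dots+\omega_{n_0-1})/(1-\alpha)$, its bounds follow from (8).

The prefix of length $n_0-k$ takes $A^*$ to
$$s_k=(\omega_k+\dots+\omega_{n_0-1}+\omega_{n_0}A^*)/\omega_k.$$
For $J\le k<n_0$, this is at most $K_0+\chi A^*<A^*$. For $0<k\le J$ we have $s_{k-1}=a_1s_k+1>s_k$, and $s_0=A^*$. ■

**LEMMA 4.2** *Regard $g$ as an indeterminate. The rational function $f_v(A^*)-A^*$ vanishes identically if and only if $v\in\mathcal W^*$. The function $f_v(1)-A^*$ never vanishes identically.*

**PROOF.** Let $z=z(P_\Gamma)$. The Laurent series of $A^*$ at $g=0$ is the sum of the weights along $zzz\cdots$, whose path we call the reference path. This series has infinitely many nonzero terms, while that of $f_v(1)$ has finitely many. This proves the second claim. The "if" part of the first claim is clear.

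Put $c_r=Ji+r(Ji-j)$ for $r\ge0$. The reference path alternates between *corridors* and the *strips* $[c_r-j,c_r+i]$. The first corridor consists of the levels $0,i,\dots,c_0-i$. The corridor following strip $r$ consists of the levels
$$c_r-j+2i,\quad c_r-j+3i,\quad\dots,\quad c_{r+1}-i.$$
Every corridor has at least three levels, and the reference path visits each of them once.

Suppose $f_v(A^*)=A^*$ identically, and let $\bar v$ be the reversal of $v$. By (10), the path of $\bar vzzz\cdots$ has, on every level, the same total of the positive numbers $\xi^{o_k}$ as the reference path. In particular, it visits only corridors and strips. Its level tends to $+\infty$.

Since $j<i$, this path cannot cross the gap between consecutive levels of a corridor downwards. It therefore runs through each corridor from bottom to top, and it visits an interior level of the corridor only during that run. Its weight at that level is then the reference weight, and so its weights agree with the reference weights along the whole run. By positivity, it makes no other visit to the corridor.

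Between two runs, then, the path stays in strip $r$. It enters at level $c_r$ and leaves from level $c_r+i-j$. This portion consists of some number $N'$ of blocks followed by $10$ or $01$. Comparing weights on the next corridor gives $x^{N'}=x^N$, so $N'=N$.

Record the $N+1$ choices as the coefficients of a polynomial $P$, writing 1 for each choice $10$. Comparing totals on level $c_r+i$ gives $P(x)=P_\Gamma(x)$. Thus $P$ solves (6), and by Lemma 3.3 the last choice is $01$. It follows that $\bar vzzz\cdots$ is a concatenation of words $z(P)$.

In such a concatenation, the pattern $011$ occurs only where its 0 is the last letter of some $z(P)$. The pattern does occur at position $|v|+n_0$. Hence $n_0$ divides $|v|$, and $v\in\mathcal W^*$. ■

**LEMMA 4.3** *Let $\ell=O(n_0)$. In time polynomial in $b$ one can find a dyadic $g$ with $(g,x)\in\Sigma$, and a number $\Delta=2^{-\mathrm{poly}(b)}$, both independent of $\Gamma$, such that for all words with $|v|\le\ell$,*
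$$|f_v(1)-A^*|\ge\Delta,\qquad\text{and}\qquad|f_v(A^*)-A^*|\ge\Delta\ \text{ unless }v\in\mathcal W^*.$$

**PROOF.** Multiply one of these differences by $(1-\alpha)g^{j\ell}$. The result is $p(g,\xi)$, where $p$ is an integer polynomial whose degree and coefficients are polynomially bounded in $b$. By Lemma 4.2, $p(\cdot,\xi)\ne0$. Expand it about the midpoint $g_0$ of the $g$-side of $\Sigma$.

The number $\xi$ is a root of $Q(X^j)$. It is therefore an algebraic integer of degree at most $2jM$, and its conjugates have modulus less than 2. After multiplication by $2^{(b+1)\deg p}$, each Taylor coefficient is an algebraic integer in $\mathbb Q(\xi)$ with conjugates bounded by $2^{\mathrm{poly}(b)}$. A nonzero algebraic integer has norm at least 1 in modulus. So every nonzero Taylor coefficient has modulus between $2^{-L}$ and $2^L$, for an explicit $L=\mathrm{poly}(b)$ with $L\ge b$.

Take $g=g_0+2^{-2L-2}$. The first nonzero term of the expansion is then at least twice the sum of the moduli of the later terms, and its modulus is at least $2^{-\mathrm{poly}(b)}$. ■

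**LEMMA 4.4** *From $\Sigma$ one can construct in polynomial time a square $\Sigma'\subset\Sigma$, of order between $2b$ and $\mathrm{poly}(b)$, with the following property. A single polynomial time algorithm, given $\Sigma$ and a graph $\Gamma$ as in Lemma 3.2, finds $Z_\Gamma$ from an oracle that computes $R\mapsto\rho^*(\theta,q,R)$ on $[R_1,R_2]$ for any one point $(\theta,q)$ of $\Sigma'$.*

**PROOF.** Let $\delta=2^{-K_1n_0}$, where the integer constant $K_1$ is chosen below. Take $\ell=O(n_0)$ with $(1-\theta)^\ell\le\delta$ on $\Sigma_0$, and take $g$ and $\Delta$ from Lemma 4.3. Choose $\eta=2^{-\mathrm{poly}(b)}$ with $\eta\le\delta$ and $a_1^\ell\eta<\Delta$. The constants in the error terms below do not depend on $K_1$. We first work exactly at the point $(g,x)$.

Let $\mathcal T^-=\mathcal T^\circ(A^*,A^*)$, and let $\mathcal T^+$ consist of the words $uv$ with $u\in\mathcal W^*$ and $v\in\mathcal T^-$. This factorization is unique, so
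$$m_0(\mathcal T^+)=\frac{m_0(\mathcal T^-)}{1-Z_\Gamma\pi_0},\qquad m_1(\mathcal T^+)=\frac{m_1(\mathcal T^-)}{1-Z_\Gamma\pi_0\alpha}.$$
The unknown sums cancel in the ratio
$$\varrho=\frac{\mu(\mathcal T^+)}{\mu(\mathcal T^-)}=\frac{1-Z_\Gamma\pi_0}{1-Z_\Gamma\pi_0\alpha}.\tag{11}$$

Put $A^\pm=A^*\pm\eta$. For every word $v$,
$$f_v(A^\pm)-A^\pm=f_v(A^*)-A^*\pm(a(v)-1)\eta.$$
If $|v|\le\ell$ and $v\notin\mathcal W^*$, this has the sign of $f_v(A^*)-A^*$. If $v\in\mathcal W^*$ is nonempty, it is negative for $A^+$ and positive for $A^-$.

By Lemma 4.1, the trees $\mathcal T(A^+,A^+)$ and $\mathcal T(A^*,A^*)$ therefore agree with $\mathcal T^+$ up to length $\ell$. Likewise $\mathcal T(A^-,A^-)$ agrees with $\mathcal T^-$ up to length $\ell$. On all these trees $a(w)\le1$, so by (3) the longer words contribute $O(\delta)$ to $m_0$ and $m_1$. Lemma 2.1(i) now gives
$$\frac{\Lambda(A^+)-\Lambda(A^*)}{\Lambda(A^*)-\Lambda(A^-)}=\varrho+O(\delta).\tag{12}$$

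By Lemma 4.3, the trees $\mathcal T(1,A^-)$ and $\mathcal T(1,A^+)$ also agree up to length $\ell$. So $\Phi'$ varies by $O(\delta)$ on $[\Lambda(A^-),\Lambda(A^+)]$, an interval of length at most $2\delta$. By (5), $\Psi'$ varies by $O(\delta)$ there and is bounded below by a positive constant. Hence
$$\frac{\mathcal R(A^+)-\mathcal R(A^*)}{\mathcal R(A^*)-\mathcal R(A^-)}=\varrho+O(\delta).\tag{13}$$
Each difference in (12) and (13) lies between two positive constant multiples of $\eta$.

Let $\Sigma'\subset\Sigma$ be a square containing $(g,x)$, of polynomial order at least $2b$ and of side at most $\eta\delta$. It does not depend on $\Gamma$. By Lemma 2.1(iii), replacing $(g,x)$ by any point of $\Sigma'$ changes the three values of $\mathcal R$ by $O(\eta\delta)$. The same is true if $A^*$ is replaced by a rational within $\eta\delta$ of it.

By Lemma 2.2, the oracle gives the inverse of $\mathcal R$. This function is increasing and bi-Lipschitz on the relevant range, and (9) supplies an initial bracket. Bisection thus gives the three values within $O(\eta\delta)$, and (13) gives $\varrho$ within $O(\delta)$.

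The numbers $A^*$, $\pi_0$ and $\alpha$ at the point $(g,x)$ can be computed in polynomial time from $Q$, $g$ and $P_\Gamma$. By (11),
$$Z_\Gamma=\frac{1-\varrho}{\pi_0(1-\varrho\alpha)}.$$
Since $\varrho\alpha\le1/2$, we obtain $Z_\Gamma$ within $O(\delta/\pi_0)$. As $\pi_0\ge2^{-O(n_0)}$, a sufficiently large $K_1$ makes the error less than $1/2$, and rounding gives $Z_\Gamma$. ■

To pass to the NVI rule we need a rate for value iteration. Remark 4.2 of [15] points out that the geometric bounds used in earlier work are not available for this model. A bound in the span seminorm, $\operatorname{sp}(e)=\sup e-\inf e$, does hold on $\mathcal K$.

**LEMMA 4.5** *There are constants $K<\infty$ and $\zeta<1$ such that $\operatorname{sp}(h_t-h)\le K\zeta^t$ throughout $\mathcal K$.*

**PROOF.** Let $e_t=h_t-tV-h$. Let $\psi(\rho,u)\ge0$ be the term of (1) for action $u$ minus the minimum of the two terms. Then
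$$e_{t+1}(\rho)=\min_u\{\psi(\rho,u)+Ee_t(\rho_1)\},\tag{14}$$
where $\rho_1$ is the next belief. Hence $\sup e_t$ is nonincreasing and $\inf e_t$ is nondecreasing. By (8) and (9), the scaled odds $A$ of $\rho^*$ satisfy $1/(1-a_0)<A<A_2+2$.

Consider first the policy that produces when $s\le A$. From any belief, a run of ones completes a replacement within $A+2$ periods. From $s=1$, a run of zeros never triggers a replacement. Let $L_r$ be the length of the cycle whose reports are $r$ zeros followed by ones. Then $L_0\le A+2$, $L_{r+1}\le L_r+1$ and $L_r\to\infty$. So every integer at least $A+2$ is a possible cycle length. Each report has conditional probability at least $1-q$. With $k_0=\lceil2A_2+8\rceil$, it follows that from any initial belief
$$P(\rho_k=\theta)\ge(1-q)^k\qquad\text{for all }k\ge k_0.\tag{15}$$

Next let $t\ge k_1>k_0$, and consider the policy $u_k=\nu_{t-k}(\rho_k)$. By (14),
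$$E\sum_{k<k_1}\psi(\rho_k,u_k)\le\operatorname{sp}(e_0).$$
By Lemma 2.2 and (4), production has $\psi\ge1-V-K_2(1-\rho)$ for a constant $K_2$. Let $\Omega$ be the event that no replacement occurs at times $k_0,\dots,k_1-1$. At these times $E[\mathbf 1_\Omega(1-\rho_k)]\le(1-\theta)^{k-k_0}$, and so
$$P(\Omega)\,(1-V)(k_1-k_0)\le\operatorname{sp}(e_0)+K_2/\theta.$$
Fix $k_1$ so large that this forces $P(\Omega)\le1/2$ throughout $\mathcal K$. Then for every initial belief $\rho'$ there is a $k\in(k_0,k_1]$ with $P(\rho_k=\theta)\ge1/(2k_1)$.

Let $p>0$ be a lower bound on $\mathcal K$ for both $(1-q)^{k_1}$ and $1/(2k_1)$. Given $\rho$ and $\rho'$, take this $k$. Iterate (14) along the first policy from $\rho$ and along the second from $\rho'$. Using (15), we get
$$e_t(\rho)\le p\,e_{t-k}(\theta)+(1-p)\sup e_{t-k},\qquad e_t(\rho')\ge p\,e_{t-k}(\theta)+(1-p)\inf e_{t-k}.$$
Hence $\operatorname{sp}(e_t)\le(1-p)\operatorname{sp}(e_{t-k_1})$. ■

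These lemmas yield the main result.

**THEOREM** *Consider the replacement model of Section 2.*

*(i) On every compact subset of $\Pi$ on which $\theta\ge2-1/q$, the control limit $\rho^*$ is a piecewise rational function of $(\theta,q,R)$ with finitely many pieces, and it is computable in polynomial time.*

*(ii) For every nonempty open $U\subset\mathcal H$, there is a compact set $\mathcal K\subset\Pi$, with $(\theta,q)\in U$ throughout, on which each of the following problems is #P-hard for rational data:*

- *computing $\rho^*$;*
- *computing $h(\rho)$;*
- *finding the NVI decision $\nu_t(\rho)$, with $t$ in unary.*

*(iii) There is a dense set of pairs $(\theta,q)\in\mathcal H$, with polynomial time computable coordinates, for each of which computing the function $R\mapsto\rho^*(\theta,q,R)$ is #P-hard.*

*(iv) Unless all #P functions have circuits of polynomial size, the pairs for which this function can be computed by circuits of polynomial size form a meagre subset of $\mathcal H$.*

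*(v) On every compact subset of $\Pi$, the control limit is computable in polynomial time with a #P oracle.*

**PROOF.** (i) Here $a_0\ge1$, so $f_y(s)\ge s+1$ for both reports. It follows that $A(\lambda)=\lambda$ and
$$\Phi(\lambda)=\sum_w\pi(w)\,(\lambda-f_w(1))^+.$$
Only words shorter than $\lambda$ contribute, and $\lambda=\Psi^{-1}(R)$ is bounded on the compact set. For each of the finitely many possible sets of contributing words, $R=\Psi(\lambda)$ is a linear equation in $\lambda$, which is nondegenerate by (5). Polynomial inequalities determine which set applies.

(ii) Take the set $\mathcal K$ defined after (9). Given $\Gamma$, let $b$ be the larger of $b_0$ and its number of vertices. Choose a square $\Sigma\subset\Sigma_0$ of order $b$, and construct $\Sigma'$. The change of coordinates (7) is bi-Lipschitz, so we can find in $\Sigma'$ a rational pair $(\theta,q)$ with polynomially many bits. Lemma 4.4 and Greenhill's theorem show that computing $\rho^*$ is #P-hard.

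Let $A$ be the scaled odds of $\rho^*$. We have $|G(s,\lambda)|\ge|s-A|$, and $\kappa(1-\rho)$ is bounded below for $s\le A_2+2$. By Lemma 2.2, $h$ vanishes for $s\ge A$ and is at most $-\kappa(1-\rho)(A-s)$ for $s<A$. So an oracle for $h$ locates $A$ by bisection.

By Lemmas 2.2 and 4.5, there is a constant $K'$ such that, for $s\le A_2+2$, the rule $\nu_{t+1}$ produces when $s<A-K'\zeta^t$ and replaces when $s>A+K'\zeta^t$. Bisection with $t=O(n)$ therefore gives $n$ digits of $\rho^*$.

(iii) Starting from $\Sigma_0$, put $\Sigma_{r+1}=\Sigma_r'$. The orders of these squares satisfy $2b_r\le b_{r+1}\le\mathrm{poly}(b_r)$. Their common point lies in $U$. It is computable in polynomial time, since the first square of order at least $n$ is reached in time polynomial in $n$. For a graph with $n$ vertices, apply Lemma 4.4 to that square $\Sigma_r$. The common point lies in $\Sigma_r'$, so its oracle yields $Z_\Gamma$. As $U$ is arbitrary, such points are dense.

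(iv) Let $E_k$ be the set of pairs having circuits of size at most $n^k+k$ for every input length $n$. If $\bigcup_kE_k$ is not meagre, then some $E_k$ is dense in a nonempty open set $U$. For every $b\ge b_0$, the square $\Sigma'$ then contains a point of $E_k$. Using the circuits of that point as the oracle in Lemma 4.4 gives circuits of polynomial size for $Z_\Gamma$, and hence for every #P function.

(v) For rational $A\ge1$, the optimal trees give
$$\Lambda(A)=\frac{\sum_{w\in\mathcal T(A,A)}\pi(w)f_w(A)}{\sum_{w\in\mathcal T(A,A)}\pi(w)},\qquad \Phi(\Lambda(A))=\sum_{w\in\mathcal T(1,A)}\pi(w)\big(\Lambda(A)-f_w(1)\big).$$
By (3), words of length $O(n)$ suffice for accuracy $2^{-n}$. Membership in either tree can be tested in polynomial time. After clearing denominators, the truncated sums of $\pi(w)$ and of $\pi(w)f_w$ are therefore #P functions. This computes $\mathcal R(A)$. On a compact subset of $\Pi$ the solution of $\mathcal R(A)=R$ is bounded and exceeds 1, so by Lemma 2.1 bisection finds it. ■

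**REMARK 4.1** The hardness statements about $\rho^*$ in (ii)–(iv) also hold for Shiryaev's threshold $\varphi^*$, with the delay cost $c$, in a suitable compact interval, in place of $R$. Indeed, by Remark 2.1 an oracle for $\varphi^*$ gives $A(\lambda)$ for $\lambda>1$. Since $\Lambda(A_1-2)>1$ by (8), bisection gives the three values of $\Lambda$ in (12). The proof of Lemma 4.4 then goes through with (12) in place of (13).

## 5. Conclusions

Knowing that the optimal policy has a single control limit does not make that limit easy to find, even with two states and two observations. When $\theta\ge2-1/q$, every report raises the probability of failure, and finite formulas exist on compact parameter sets. As soon as a favourable report can lower that probability, the control limit can encode #P-hard counting problems.

The hardness concerns exponentially fine accuracy and does not rule out useful approximation by discretization. The interval of hard costs depends on $U$. The corresponding control limits are bounded away from 1 for each $U$, but may be close to it. The statement about $\nu_t$ concerns the worst case over its arguments, not a typical trajectory of the adaptive policy.

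Three questions remain open: whether the problem is hard for one fixed *rational* pair $(\theta,q)$, whether it is hard for Lebesgue almost every pair in $\mathcal H$, and whether the optimal average cost $V$ alone is hard to compute on compact parameter sets.
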